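# Lifted Outer Approximations of Subpolynomial Size for Efficiently Computable Multiplicative Programs with Four Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a linear multiplicative program must be to reproduce, within relative error $\epsilon$, the optimal values of all weighted sums of $p$ given positive convex factors on a compact convex set. Suppose that these values can be computed in time polynomial in the number of digits. It is shown that for $p\le4$ there exists such a program with $\epsilon^{-o(1)}$ inequalities. The proof rests on a structure theorem for the contacts between a four-dimensional convex set and its supporting hyperplanes. The range $p\le4$ cannot be enlarged: one efficiently computable instance with five factors requires $\Omega(\epsilon^{-1/4})$ inequalities.

**Key words.** Multiplicative programming, outer approximation, extended formulation, master function, circuit complexity.

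## 1. Introduction

We study the convex multiplicative program

$$(\mathrm P)\left|\begin{array}{ll}\text{minimize}&\prod_{j=1}^p f_j(x)\\ \text{subject to}&x\in X,\end{array}\right.\tag{1.1}$$

where $X$ is nonempty, compact and convex, and the $f_j$ are positive, continuous and convex on $X$. Kuno, Yajima and Konno [12] reduced (P) to the minimization of the *master function*

$$h(\xi)=\min_{x\in X}\sum_{j=1}^p\xi_jf_j(x),\qquad \xi\ge0,\tag{1.2}$$

subject to $\prod_j\xi_j\ge1$, and solved this problem by outer approximation. They singled out $p\le4$ as the range that matters most in applications. They also observed that linear and quadratic factors lead to much the same number of cuts. This raises the question whether convex multiplicative programs, seen through $h$, are really more general than the linear ones of [11].

Geometrically, one asks how many inequalities are needed to approximate a convex set in $R^p$ within $\epsilon$ when auxiliary variables are allowed. Without them, $O(\epsilon^{-(p-1)/2})$ suffice [3], and a ball needs this many. With them, Ben-Tal and Nemirovski [1] obtained $O(\log(1/\epsilon))$ for the ball by using its symmetry. The bounds of [13, 18] for random polytopes and arbitrary polygons remain powers of the number of vertices, as they must by counting [5]. In growing dimension, even efficient optimization does not guarantee a small formulation [2, 4, 16]. Differences of two linear programs, a more permissive model, are treated in [19].

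We prove that for $p\le4$ efficient computability of $h$ removes every power of $1/\epsilon$. No symmetry or smoothness is assumed. An example shows that the statement fails for $p=5$. As is customary for extended formulations, the theorem asserts existence, and we give no running time for constructing the formulation. Nor does it make (P) easy, since the linear problem is NP-hard [15].

Section 2 states the results. Section 3 contains the main new ingredient, a description of contacts in dimension four. In Section 4 this yields a way to agree on a change of variables with very little communication. The outer approximation is constructed in Section 5, and five factors are treated in Section 6.

## 2. Definition of the Linear Model

Scale the factors so that $0<\mu\le f_j\le1$ on $X$, and let $0<\epsilon<1/2$. Logarithms are to base two.

A *linear model* of (P) consists of a polytope $Z$, in any dimension, and $p$ affine functions that are positive on $Z$. Its *size* is the number of inequalities defining $Z$; equations are not counted. It has *tolerance* $\epsilon$ if its master function $h'$ satisfies

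$$(1-\epsilon)h(\xi)\le h'(\xi)\le h(\xi),\qquad\forall\xi\ge0.\tag{2.1}$$

By [12, Theorem 2.1], an optimal $\xi$ for the model then gives, through the single convex program (1.2), a solution of (P) within a factor $(1-\epsilon)^{-p}$ of optimal.

For a compact convex set $K$, put $h_K(\xi)=\min_{y\in K}\xi\cdot y$. A Boolean circuit *evaluates a function to $l$ bits* if it returns the value within $2^{-l}$ at every point of the domain whose coordinates are multiples of $2^{-l}$ in $[-1,1]$.

THEOREM 2.1. *For every $\gamma>0$ there is an integer $C$ with the following property. Let $K\subset[0,1]^4$ be nonempty, compact and convex, and let $k\ge2$. Suppose that a circuit of size $T\ge k$ evaluates $h_K$ to $Ck$ bits. Then there is a polytope $P\supset K$, the projection of a polytope with at most*

$$2^{\gamma k}\,T^{C\log T}\tag{2.2}$$

*inequalities, such that $h_P\ge h_K-2^{-k}$ on $[-1,1]^4$.*

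COROLLARY 2.2. *Let $p\le4$ and $k=\lceil\log(1/(\epsilon\mu))\rceil$, and let $\gamma,C$ be as above, with $C$ enlarged if necessary. If a circuit of size $T\ge k$ evaluates $h$ to $Ck$ bits, then* (P) *has a linear model of tolerance $\epsilon$ and size at most* (2.2). *In particular, a fixed instance whose master function can be evaluated to $l$ bits in time polynomial in $l$ has models of size $\epsilon^{-o(1)}$.*

*Proof.* Let $K=\{y\in[0,1]^p\mid y\ge f(x)\text{ for some }x\in X\}$, padded with zero coordinates if $p<4$. Writing $\xi^+$ for the positive part of $\xi$, we have $h_K(\xi)=h(\xi^+)+\sum_j\min(\xi_j,0)$, so Theorem 2.1 applies. Take the coordinates $y_j$ as factors. Since $h(\xi)\ge\mu\|\xi\|_\infty$, we obtain (2.1), which also shows that these factors are positive. If $T=k^{O(1)}$, then $T^{C\log T}=2^{o(k)}$, and $\gamma$ is arbitrary. □

THEOREM 2.3. *There is a fixed instance with five affine factors, whose master function can be evaluated in polynomial time, such that every linear model of tolerance $\epsilon$ has size $\Omega(\epsilon^{-1/4})$.*

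## 3. Contacts in Dimension Four

In homogeneous coordinates, a point of $K$ and a valid inequality are vectors of $R^5$ with nonnegative inner product. We call finite sets $U,W\subset R^5$ a *$\tau$-system* if $u\cdot w\ge-\tau$ for all $u\in U$, $w\in W$. A pair with $u\cdot w\le\tau$ is a *contact*.

The aim is to show that in every contact, one member can locate the other on a short list. Throughout this section $\delta=2^{-\lambda}$, where $\lambda$ is a sufficiently large integer.

LEMMA 3.1. *Fix $B\ge1$. Let $U,W$ be a $\delta^4$-system of vectors of the form*

$$u=(1,t,a,*,*),\qquad w=(*,*,b,s,1),\qquad |t|,|a|,|s|,|b|\le B.$$

*One can give each $w$ a list of lines in the $(t,a)$-plane, and each $u$ a list of lines in the $(s,b)$-plane, with at most $2^{\lambda^{3/4}}$ lines per list, so that the following holds. In every contact, either $(t,a)$ is within $O(\delta)$ of a line listed by $w$, or $(s,b)$ is within $O(\delta)$ of a line listed by $u$.*

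*Proof.* Put $\tau=\delta^4$ and $\sigma=16\delta^3$. Reversing the order of the coordinates exchanges $U$ and $W$, so each definition below has a dual. If $u,u'$ have the same $t$ and $w,w'$ have the same $s$, then

$$(u-u')\cdot(w-w')=(a-a')(b-b').\tag{3.1}$$

This is where the dimension enters: the right side is a single product.

Let $F(w)$ be the convex hull of the vectors in contact with $w$. Its projection to the $(t,a)$-plane is a polygon lying over an interval $I(w)$. Let $\varphi_w$ be the lower boundary of this polygon. Its *thickness*, the length of the vertical section, is concave on $I(w)$. Define $F(u)$, $I(u)$ and $\varphi_u$ dually.

For any interval $I\subset[-B,B]$, the points at distance at least $\delta$ from both ends are covered by $O(\lambda)$ dyadic intervals $Q$ of length at least $\delta/8$ whose fivefold concentric dilates lie in $I$. Indeed, for a point at distance $d$ from the nearer end, take the dyadic interval containing it with length in $(d/8,d/4]$. We call this the *piece* of that point.

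*Step 1. Reduction to lower contacts.* Let $w$ list the vertical lines through the ends of $I(w)$. If the thickness at the midpoint of a piece is at most $\delta$, it is at most $2\delta$ on the whole piece. In that case $w$ lists the chord of $\varphi_w$ over the piece. Do the same for each $u$.

In a contact not yet covered, the pieces of $t$ and $s$ both have midpoint thickness above $\delta$. By concavity the thicknesses at $t$ and $s$ are at least $\delta/2$. Choose $w'\in F(u)$ with abscissa $s$ and $|b'-b|\ge\delta/4$. For each $u'\in F(w)$ with abscissa $t$, (3.1) gives

$$(a'-a)(b'-b)\ge-4\tau.$$

Suppose that $b'>b$. Then $a-\varphi_w(t)\le\sigma$. Hence some $u'$ has $a'-a\ge\delta/4$, and the dual argument applies as well. Thus

$$0\le a-\varphi_w(t)\le\sigma,\qquad 0\le b-\varphi_u(s)\le\sigma.\tag{3.2}$$

We call these the *lower contacts*. The case $b'<b$ reduces to this one by negating the third coordinate of every vector. So it suffices to cover the lower contacts.

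*Step 2. A reference line.* Fix $u$ and a piece $Q$ of $I(u)$ with midpoint $s_Q$ and midpoint thickness $d>\delta$. Let $w_0,w_1\in F(u)$ be lowest and highest over $s_Q$. There is an affine function $L=L_{u,Q}$ such that

$$u'\cdot(w_1-w_0)=d\,(a'-L(t'))\qquad\text{for all }u'\in\operatorname{conv}U.$$

Let $(u,w)$ be a lower contact with $s\in Q$. Suppose that $r>0$, $H\ge\delta$ and

$$[t-2r,t+2r]\subset I(w),\qquad \varphi_w(t-2r)+\varphi_w(t+2r)-2\varphi_w(t)\le H.\tag{3.3}$$

We claim that

$$|\varphi_w-L|=O(H)\quad\text{on }[t-2r,t+2r].\tag{3.4}$$

Take $u^\pm\in F(w)$ lowest over $t\pm2r$, and let $\bar u$ be their midpoint. For $i=0$ or $1$, let $\bar w$ be the midpoint of $w_i$ and a point $w''\in F(u)$ over $2s-s_Q$. Then $\bar u$ and $\bar w$ have abscissae $t$ and $s$, with $|\bar a-a|\le H$ and $|\bar b-b|\le2d$. By (3.1), $\bar u\cdot\bar w\le2dH+3\tau$.

This product is the average of four products, each at least $-\tau$. Hence $|u^\pm\cdot w_i|\le9dH$, and so $|\varphi_w-L|\le18H$ at $t\pm2r$. At $t$ we have $|\varphi_w-L|\le\sigma+2\tau/d\le H$. Convexity gives (3.4). It also shows that $\varphi_w-L$ has Lipschitz constant $O(H/r)$ on $[t-3r/2,t+3r/2]$.

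*Step 3. A forbidden configuration.* Let $\theta=2^{-\lceil\lambda^{1/3}\rceil}$. A *shape* is a tuple $(r,H,j^-,j^+)$, where $r\in[\delta/8,B]$ and $H\in[\delta,8B]$ are powers of two, and $j^\pm$ are integers with $|j^\pm|\le\theta^{-2}$. There are at most $\theta^{-5}$ shapes.

A shape is a *row* of a lower contact $e=(u,w)$ if (3.3) holds. Its *signature* at $e$ is the pair of numbers

$$(\varphi_w-L_{u,Q})(t+j^\pm\theta^2r),$$

rounded down to multiples of $\theta^2H$, where $Q$ is the piece of $s$. By (3.4), a given shape has $O(\theta^{-4})$ possible signatures.

Lower contacts $(u^-,w),e,(u^+,w)$ with $t^-<t<t^+$ form a *bend on $w$* of this shape if:

- the shape is a row of $e$;
- $|t^\pm-t-j^\pm\theta^2r|\le\theta^2r$;
- $\varphi_w(t)$ lies at least $\theta H$ below the chord of $\varphi_w$ over $[t^-,t^+]$.

The *columns* of $e$, their signatures, and bends on $u$ are defined dually.

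Let $\iota$ be a row and $\kappa$ a column of $e$. Call the entry $(\iota,\kappa)$ *red* if $e$ is the middle of a bend $(u,w^-),e,(u,w^+)$ of shape $\kappa$ whose three contacts have the same piece of $I(u)$ and have $\iota$ as a row with the same signature. Dually, call it *blue* if $e$ is the middle of a bend $(u^-,w),e,(u^+,w)$ of shape $\iota$ whose contacts have the same piece of $I(w)$ and have $\kappa$ as a column with the same signature.

We claim that no entry is both red and blue. Suppose that one is, and let $H,H'$ be the heights in $\iota,\kappa$. Fix signs $\alpha,\beta\in\{-,+\}$. Equality of signatures and the Lipschitz bound give

$$|\varphi_{w^\beta}(t^\alpha)-\varphi_w(t^\alpha)|=O(\theta^2H).$$

So some $\tilde u\in F(w^\beta)$ has abscissa $t^\alpha$ and $|\tilde a-a^\alpha|=O(\theta^2H)$. Dually, some $\tilde w\in F(u^\alpha)$ has abscissa $s^\beta$ and $|\tilde b-b^\beta|=O(\theta^2H')$. By (3.1),

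$$u^\alpha\cdot w^\beta\le(a^\alpha-\tilde a)(b^\beta-\tilde b)+3\tau=O(\theta^4HH').\tag{3.5}$$

Now let $\bar u\in[u^-,u^+]$ have abscissa $t$, and let $\bar w\in[w^-,w^+]$ have abscissa $s$. By (3.1), (3.2) and the definition of a bend,

$$\bar u\cdot\bar w\ge(\theta H-\sigma)(\theta H'-\sigma)-3\tau\ge\theta^2HH'/2.$$

The left side is a convex combination of the four products in (3.5). This is a contradiction for large $\lambda$.

*Step 4. Labels.* For each lower contact $e$, repeat the following while both rows and columns remain. If at least half of the remaining entries are not red, select a row that is not red in at least half of the remaining columns, and delete those columns. Otherwise select a column that is red in at least half of the remaining rows, and delete those rows. There are $O(\lambda^{1/3})$ selections.

If the columns are exhausted, assign $e$ to $u$. Label it with the piece of $s$, the selected rows and their signatures. Otherwise assign it to $w$ with the dual label.

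Three contacts assigned to $u$ with the same label cannot form a bend. Indeed, its shape would be a column of the middle contact that is red in every selected row, and such a column is never deleted. Likewise, a bend among equally labelled contacts assigned to $w$ would give a row that is blue in every selected column. That row is red in one of them, contrary to Step 3.

Thus the contacts assigned to any one vector fall into $2^{O(\lambda^{2/3})}$ classes without bends.

*Step 5. Covering a class.* Fix such a class assigned to $w$; the other case is dual. For a power of two $H\le8B$, let $N(H)$ lines suffice to cover the part of the class over any interval $I$ on which $\varphi_w$ is within $H/2$ of its chord. For $H\le\delta$, one line suffices.

Let $H>\delta$. List the vertical lines at the ends of $I$, and consider a piece $Q$ of $I$. Then (3.3) holds with $r=|Q|$ for every $t\in Q$. Let $t^-,t^+$ be the extreme abscissae of the class in $Q$, and let $g$ be the depth of $\varphi_w$ below its chord over $[t^-,t^+]$.

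Since there is no bend, $g<\theta H$ at every abscissa of the class in $Q$. The function $g$ is concave and nonnegative. So $\{g\le\theta H\}$ consists of at most two intervals, on each of which $\varphi_w$ is within $\theta H$ of its chord. Therefore

$$N(H)\le2+O(\lambda)\,N(2\theta H).$$

Starting from $H\in[4B,8B]$, the recursion has depth $O(\lambda^{2/3})$. In total each vector lists $2^{O(\lambda^{2/3}\log\lambda)}\le2^{\lambda^{3/4}}$ lines. □

By a *plane* we now mean a two-dimensional linear subspace of $R^5$.

LEMMA 3.2. *In a $\delta^7$-system contained in the ball of radius 2, one can give each vector a list of $2^{O(\lambda^{3/4})}$ planes so that, in every contact, one member is within $O(\delta)$ of a plane listed by the other.*

*Proof.* A vector shorter than $\delta$ is close to every plane, so we may ignore such vectors.

Consider unit vectors $u,w$ and planes $V,V'$. For a generic invertible matrix $A$, the numbers $(Au)_1$ and $(A^{-T}w)_5$ are nonzero, the span of the first three rows of $A$ meets $V$ only at zero, and the span of the last three rows of $A^{-T}$ meets $V'$ only at zero. Changing signs of rows makes both numbers positive.

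These conditions are open. By compactness there are $c>0$ and a finite set $\mathcal A$ such that, for every $(u,w,V,V')$, some $A\in\mathcal A$ makes both numbers at least $c$ and keeps the unit vectors of the two spans at distance at least $c$ from $V$ and $V'$, respectively.

For each $A\in\mathcal A$, apply Lemma 3.1 to the vectors $Au/(Au)_1$ with $(Au)_1\ge c\|u\|$ and the vectors $A^{-T}w/(A^{-T}w)_5$ with $(A^{-T}w)_5\ge c\|w\|$. Inner products are multiplied by positive factors of at most $(c\delta)^{-2}$. So these vectors form a $\delta^4$-system, and contacts remain contacts.

A line listed by $w$ corresponds to a unit vector $n$ in the span of the first three rows of $A$. Nearness to that line implies $|n\cdot u|\le C_0\delta$, with $C_0$ absolute. Let $w$ list the orthogonal complement of every independent triple of its vectors $n$, taken over all $A$. Proceed dually for $u$.

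Fix a contact. Among the vectors $n$ of $w$ with $|n\cdot u|\le C_0\delta$, greedily select vectors at distance at least $c$ from the span of those already selected. If three are found, $u$ is within $O(\delta)$ of their orthogonal complement. If not, they all lie at distance less than $c$ from some plane $V$. If the dual selection fails too, it gives a plane $V'$. Then Lemma 3.1 is contradicted by the matrix belonging to $(u/\|u\|,w/\|w\|,V,V')$. □

We next replace planes by representatives. The classes used here are a form of Macbeath's regions [14].

COROLLARY 3.3. *For a $\delta^8$-system in the ball of radius 2, there are maps $u\mapsto u^\circ\in U$ and $w\mapsto w^\circ\in W$, and lists $\mathcal L(w)\subset U$ and $\mathcal L(u)\subset W$ of size $2^{O(\lambda^{3/4})}$, such that*

$$\frac{u^\circ\cdot w+\delta}{u\cdot w+\delta},\ \ \frac{u\cdot w^\circ+\delta}{u\cdot w+\delta}\in[1/2,2],\qquad\forall u,w,\tag{3.6}$$

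*and every contact has $u^\circ\in\mathcal L(w)$ or $w^\circ\in\mathcal L(u)$.*

*Proof.* Let $m_u(w)=u\cdot w+\delta$. Call $u,u'$ similar if $m_u/m_{u'}\in[1/2,2]$ on $W$. Fix a maximal family of pairwise dissimilar vectors, and let $u^\circ$ be a member similar to $u$. Define $w^\circ$ dually.

Apply Lemma 3.2 with $\delta$ divided by a large constant. It remains to show that the vectors $u$ within $\delta/20$ of a given plane have $\lambda^{O(1)}$ representatives.

Projecting $u$ to the plane changes $m_u$ by a bounded factor and leaves $u\cdot w\ge-\delta/8$. Projections shorter than $\delta$ form one class, on which $m_u=\Theta(\delta)$. Scale each other projection by a factor in $[1/2,1]$ onto the boundary of one of $O(\lambda)$ concentric squares. Again $m_u$ changes by a bounded factor.

On one side of a square, the resulting functions are $(1-z)m_0+zm_1$, where $0\le z\le1$ and $m_0,m_1$ belong to the two extreme points obtained. Both take values in $[\delta/2,5]$. So the function is determined up to a bounded factor by $\lceil\log(z+\delta)\rceil$ and $\lceil\log(1-z+\delta)\rceil$.

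This gives $\lambda^{O(1)}$ classes with bounded ratios. In one class, divide the functions $m_{u^\circ}$ by a fixed one of them. The quotients lie in a space of dimension at most six, and in the supremum norm they are bounded and separated by a constant. Comparing volumes shows that there are $O(1)$ of them. □

## 4. Agreement on a Change of Variables

Suppose that one party holds $u$ and another holds $w$. A *protocol of length $L$* lets them send $L$ bits alternately, each bit being determined by the sender's vector and the earlier bits. Each party then produces an output.

We want the members of a contact to agree on coordinates that magnify their inner product by $1/\delta$, using far fewer than $\log(1/\delta)$ bits. Corollary 3.3 does not tell them which of its two alternatives holds. We settle this by using it at two scales. The use of residues to distinguish the members of a list is standard [6].

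LEMMA 4.1. *For every $\gamma>0$ there are rationals $\delta,\tau\in(0,1/2]$, an integer $L\le\gamma\log(1/\delta)$, and a finite set $\mathcal G$ of invertible rational matrices with the following property. Put $\rho=\tau/100$ and $\Gamma=\{z\in\rho\mathbb Z^5\mid\|z\|\le2\}$. Every $\tau$-system $U,W\subset\Gamma$ has a protocol of length $L$, with outputs $G,G^*\in\mathcal G$, such that:*

(i) *whatever bits are received, $\|Gu'\|\le1$ and $\|(G^*)^{-T}w'\|\le\delta$ for all $u',w'$ within $2\rho$ of $u,w$, respectively;*

(ii) *if $u\cdot w\le\tau$, then $G=G^*$.*

*Proof.* Let $\delta_1=2^{-\lambda}$, $\delta_2=\delta_1^9$ and $\tau=\delta_2^8$. Apply Corollary 3.3 at both scales, obtaining lists $\mathcal L_1,\mathcal L_2$. Let $u_2$ be the representative of $u$ at scale $\delta_2$, and let $u_1$ be that of $u_2$ at scale $\delta_1$. Define $w_2,w_1$ likewise.

For a contact, (3.6) gives $u_2\cdot w_2\le8\delta_2\le\delta_1^8$. Hence both of the following hold:

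$$u_2\in\mathcal L_2(w)\ \text{ or }\ w_2\in\mathcal L_2(u),\tag{4.1}$$

$$u_1\in\mathcal L_1(w_2)\ \text{ or }\ w_1\in\mathcal L_1(u_2).\tag{4.2}$$

The first party forms the set consisting of $u_1$ and the members of all $\mathcal L_1(z)$ with $z\in\mathcal L_2(u)$. The second forms the set consisting of $\mathcal L_1(w_2)$ and the representatives, at scale $\delta_1$, of the members of $\mathcal L_2(w)$. By (4.1), one of these sets contains $\{u_1\}\cup\mathcal L_1(w_2)$.

Number the $2^{O(\lambda)}$ points of $\Gamma$. Any $D$ of them have distinct residues modulo some integer of size $O(D^2\lambda)$, because $\operatorname{lcm}(1,\dots,m)\ge2^{m-1}$. Each party announces such a modulus for its set, and the first announces both residues of $u_1$. A member of $\mathcal L_1(w_2)$ has these residues exactly when it equals $u_1$.

The second party reports whether there is a match. If so, both know $u_1$. If not, $w_1\in\mathcal L_1(u_2)$ by (4.2), and one more modulus and residue let both know $w_1$. This takes $O(\lambda^{3/4})$ bits.

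Suppose that they share $z=u_1$. Consider the block

$$U_z=\{u'\in U\mid u'_1=z\},\qquad W_z=\{w'\in W\mid z\cdot w'\le8\delta_1\}.$$

By (3.6), this block contains the contact, and all its inner products are $O(\delta_1)$ in absolute value. If they share $w_1$, the dual definition gives a block with the same two properties.

Let $E$ be the symmetric convex hull of the $2\rho$-neighbourhood of $U_z$ and the ball of radius $\delta_1$. By John's ellipsoid theorem, some rational $G$ maps $E$ between the balls of radii $1/3$ and $1$. For $w'$ within $2\rho$ of $W_z$,

$$\|G^{-T}w'\|\le3\max_{u'\in E}u'\cdot w'\le C_1\delta_1,$$

where $C_1$ is an absolute integer. Put $\delta=C_1\delta_1$, and fix one such $G$ for each block.

Each party outputs the matrix of the block it has identified, provided that its own vector lies in that block. Otherwise it outputs a multiple of the identity satisfying (i). There are finitely many systems and blocks, so $\mathcal G$ is finite. For large $\lambda$ the length is at most $\gamma\log(1/\delta)$. □

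## 5. Construction of the Outer Approximation

Fix $\gamma$ and the data of Lemma 4.1. Constants may now depend on $\gamma$. Let $N$ be the least integer with $30\delta^N\le2^{-k}$. We run the protocol $N$ times and turn each transcript into a small system of inequalities.

First we need the local systems. Let $F=G_n\cdots G_1/3$, with $G_i\in\mathcal G$ and $n\le N$. The function

$$g_F(w)=\min_{y\in K}w\cdot F(1,y)$$

is concave, and can be evaluated through $h_K$ at a vector of norm $2^{O(k)}$.

For each $w\in\Gamma$, compute within $\rho$ the maximum of $g_F$ on the cube of side $\rho$ centred at $w$. Five nested ternary searches do this with $O(k^5)$ evaluations of $h_K$ to $O(k)$ bits. Indeed, discarding a third of an interval after an approximate comparison lowers the maximum by at most twice the evaluation error.

Let $W(F)$ consist of those $w$ for which the result is at least $-\rho$, and put

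$$U(F)=\{u\in\Gamma\mid u\cdot w\ge-\tau,\ \forall w\in W(F)\}.$$

A circuit of size $T^{O(1)}$ computes $W(F)$ from $G_1,\dots,G_n$.

Write a hat for rounding to $\rho\mathbb Z^5$. If $\|w\|\le1$ and $g_F(w)\ge0$, then $\hat w\in W(F)$. If $u=F(1,y)$ with $y\in K$ and $\|u\|\le1$, then $\hat u$ has inner product at least $-8\rho$ with each member of $W(F)$. Hence $\hat u\in U(F)$.

Now let the first party hold $y\in K$ and the second $\xi\in[-1,1]^4$. They start from

$$u_0=(1,y)/3,\qquad w_0=(-h_K(\xi),\xi)/5,\qquad F_0=F_0^*=I/3.$$

In round $n+1$, the first follows the protocol for $U(F_n),W(F_n)$ on input $\hat u_n$. The second follows that for $U(F_n^*),W(F_n^*)$ on input $\hat w_n$. They then set

$$F_{n+1}=G_{n+1}F_n,\qquad u_{n+1}=G_{n+1}u_n,$$

$$F^*_{n+1}=G^*_{n+1}F^*_n,\qquad w_{n+1}=(G^*_{n+1})^{-T}w_n/\delta.$$

By (i), all $u_n,w_n$ have norm at most one. Also $g_{F_n^*}(w_n)\ge0$. So the inputs are always admissible, even after the parties have disagreed.

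There are $2^{NL}=O(2^{\gamma k})$ transcripts. Fix one, and let $Y\subset K$ be the set of points consistent with it. On $Y$, the quantities $G_n,F_n,u_n$ are functions of $y$ alone.

LEMMA 5.1. *There is a family of $T^{O(\log T)}$ functions $Y\to[0,1]$ such that, for every $\xi$ consistent with the transcript, the function $\xi\cdot y-h_K(\xi)+2^{-k}$ is a nonnegative combination of them.*

The proof uses local distributions in the manner of Sherali and Adams [17]. The idea that low-degree encodings make such a relaxation follow a computation robustly comes from no-signaling proofs [9, 10]. A related connection between circuits and nonnegative factorizations is due to Hrubeš [8].

*Proof.* Form a circuit whose $n$th stage reads $G_n$ and then computes $W(F_n)$. List its wires $z_1,\dots,z_m$ in this order, where $m=T^{O(1)}$. Each wire is an input or a function of two earlier wires. Since $G_n$ and $W(F_n)$ have boundedly many possible values, we may encode each on a single wire over a sufficiently large prime field $\mathbb F_q$.

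Put $d=\lceil\log m\rceil$ and $\eta=d/q$. Choose $q=O(md)$ so that $\eta m$ is a sufficiently small constant. Identify the wire indices with points of $\{0,1\}^d$, and let $\chi_i$ be the multilinear polynomial equal to one at $i$ and zero at the other Boolean points. Define

$$\Phi_j(\omega)=\sum_{i\le j}z_i\chi_i(\omega),\qquad\omega\in\mathbb F_q^d.$$

The *probes* are the functions $\hat u_n$ and $\Phi_j(\omega)$ on $Y$. They include the wires, since $z_i=\Phi_m(i)$. Our family consists of the indicators that at most eight probes take prescribed values, each multiplied by $1$ or by one of the functions $\rho/2\pm(u_n-\hat u_n)_i$. It has the required size.

Fix $\xi$. The starred quantities and the $w_n$ are now constants. Put $S_n=\delta^n\,u_n\cdot w_n$, so that $15S_0=\xi\cdot y-h_K(\xi)$. Let $\mathsf E$ be any linear functional on the span of the family that is nonnegative on its members. By Farkas' lemma it suffices to show that

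$$\mathsf E[S_0]\ge-2\delta^N\mathsf E[1].\tag{5.1}$$

Note that $\mathsf E$ respects every identity on $Y$, and every inequality between functions of the same eight probes.

*Local estimates.* Wherever $G_{n+1}=G^*_{n+1}$, we have $S_{n+1}=S_n$. For a function $\psi$ of at most seven probes, the bounds on $u_n-\hat u_n$ give

$$|\mathsf E[\psi S_n]|\le2\delta^n\mathsf E[|\psi|].\tag{5.2}$$

Say that $y$ *exits at $n$* if $W(F_n)=W(F_n^*)$ but $G_{n+1}\ne G^*_{n+1}$. Then the parties followed the same protocol, so $\hat u_n\cdot\hat w_n>\tau$ by (ii). Consequently, if $\psi\ge0$ is supported on such points,

$$\mathsf E[\psi S_n]\ge(\tau/2)\,\delta^n\,\mathsf E[\psi].\tag{5.3}$$

*Detecting a wrong wire.* Let $z_i^*$ and $\Phi_j^*$ be the values on input $G_1^*,\dots,G_N^*$. Let $D_i$ indicate $z_i\ne z_i^*$, and let $A_j$ indicate $\Phi_j(\omega)=\Phi_j^*(\omega)$, with $A_0=1$. Write $\langle\cdot\rangle$ for $\mathsf E$ averaged over all $\omega$, and put $e_j=\langle1-A_j\rangle$. We claim that

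$$\langle D_iA_j\rangle\le2\eta e_j,\qquad i\le j.\tag{5.4}$$

Pass from the Boolean point $i$ to $\omega$ by replacing one coordinate at a time. Where $D_i=1$, the polynomial $\Phi_j-\Phi_j^*$ is nonzero at the start. At each replacement it is affine along the relevant line, so its values there are determined by two probes. The fraction of new coordinates that turn a nonzero value into zero is a function of these two probes, and is at most $1/q$.

Summing over the $d$ replacements gives $\langle D_iA_j\rangle\le\eta\,\mathsf E[D_i]$. Since $\mathsf E[D_i]\le\langle D_iA_j\rangle+e_j$, the claim follows.

*Passing one wire.* The indicators $A_{j-1}$ and $A_j$ agree where $D_j=0$. Thus

$$A_{j-1}-A_j=A_{j-1}D_j-A_jD_j.\tag{5.5}$$

The last term has mass at most $2\eta e_j$. If wire $j$ is a gate, $D_j=1$ forces one of its two predecessors to be wrong. Then $\langle A_{j-1}D_j\rangle\le4\eta e_{j-1}$.

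If wire $j$ is the input $G_{n+1}$, let $x_n\ge0$ be the mass of the part of $A_{j-1}D_j$ that exits at $n$. On the remaining part, the wire holding $W(F_n)$ is wrong. That part therefore has mass at most $2\eta e_{j-1}$; it is empty for $n=0$.

It follows that $e_j\le e_{j-1}+4\eta(e_{j-1}+e_j)$ at a gate, with an extra term $x_n$ at the input $G_{n+1}$. As $\eta m$ is small, induction gives

$$e_j\le2(x_0+\dots+x_n)\qquad\text{for every wire up to the end of stage }n+1.\tag{5.6}$$

*Summation.* At a gate of stage $n+1$, multiply (5.5) by $S_{n+1}$. At the input of that stage, use the identity

$$A_{j-1}S_n-A_jS_{n+1}=A_{j-1}D_jS_n-A_jD_jS_{n+1}.$$

Sum over all wires and apply (5.2), (5.3) and (5.6). We obtain

$$\mathsf E[S_0]-\langle A_mS_N\rangle\ \ge\ \frac\tau2\sum_{n<N}\delta^nx_n-O(\eta m)\sum_{n<N}\delta^n(x_0+\dots+x_n).$$

Since $\delta\le1/2$, the last sum is at most $2\sum_n\delta^nx_n$. So the right side is nonnegative when $\eta m$ is small compared with $\tau$. Finally, $\langle A_mS_N\rangle\ge-2\delta^N\mathsf E[1]$ by (5.2). This proves (5.1). □

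*Proof of Theorem 2.1.* We finish by Yannakakis' factorization argument [20]. Extend the functions of Lemma 5.1 by zero outside their sets $Y$. Collect those of all transcripts into a map $b:K\to[0,1]^R$, where $R\le2^{\gamma k}T^{O(\log T)}$.

For fixed $\xi$, the sets $Y$ of the transcripts consistent with $\xi$ partition $K$. Hence there is $c(\xi)\ge0$ with

$$\xi\cdot y-h_K(\xi)+2^{-k}=c(\xi)\cdot b(y),\qquad\forall y\in K.\tag{5.7}$$

Intersect the affine hull of $\{(y,b(y))\mid y\in K\}$ with the cube $[0,1]^{4+R}$, and let $P$ be the projection to the first four coordinates. Then $P\supset K$, and the description has $2R+8$ inequalities. Identity (5.7) extends to the affine hull, so $h_P(\xi)\ge h_K(\xi)-2^{-k}$. □

## 6. The Case of Five Factors

We include this example to show that the range of Corollary 2.2 is exact. The argument is a discrepancy estimate for points and lines, of a kind familiar in communication complexity; compare [7].

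*Proof of Theorem 2.3.* Let $X$ be the set of $x\in R^5$ such that

$$M(x)=\begin{pmatrix}1&x_1&x_2\\x_1&x_3&x_4\\x_2&x_4&x_5\end{pmatrix}\succeq0,\qquad x_3+x_5\le10.$$

Put $f_j=(x_j+11)/300$ for $j\le4$, and $f_5=(x_5-3\sum_{j\le4}x_j+121)/300$. These factors take values in $[1/300,1]$. Their master function is a fixed semialgebraic function over the rationals, so it can be evaluated in polynomial time by bisection.

For $(t,z)\in[0,1]\times[0,3]$ and $(a,b)\in[0,1]^2$, take

$$x=(t,z,t^2,tz,z^2),\qquad\xi=(3+2ab,\ 3-2b,\ 3+a^2,\ 3-2a,\ 1).$$

On $X$, the function $300\,\xi\cdot f$ differs by a constant from $v^TMv$, where $v=(-b,-a,1)$. The minimum of the latter is zero. Hence

$$300\,(\xi\cdot f(x)-h(\xi))=(z-at-b)^2.$$

Consider a model of size $R$ and tolerance $\epsilon\le1/4800$, with factors $c_j$. Since $h'\le h$, separation gives a point $\zeta\in Z$ with $c(\zeta)\le f(x)$. Write

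$$\xi\cdot f(x)-h(\xi)+16\epsilon=\xi\cdot(f(x)-c(\zeta))+(\xi\cdot c(\zeta)-h'(\xi))+(16\epsilon-h(\xi)+h'(\xi)).$$

The last term is nonnegative because $h(\xi)\le16$. By linear programming duality, the middle term is a nonnegative combination of the $R$ slacks of $\zeta$. With $D^2=4800\epsilon$, we obtain

$$(z-at-b)^2+D^2=\sum_{i=1}^{R+6}\alpha_i(t,z)\,\beta_i(a,b),\qquad\alpha_i,\beta_i\ge0.\tag{6.1}$$

The choices can be made semialgebraically, so these functions are measurable. Define

$$J(\alpha,\beta)=\int_{[0,1]^3}\big[\alpha(t,at+b+D)-\alpha(t,at+b)\big]\,\beta(a,b)\,dt\,da\,db.$$

Then $\sum_iJ(\alpha_i,\beta_i)=D^2$.

For square integrable $\alpha,\beta$, extend by zero and take Fourier transforms in the second variables. At frequency $\nu$, the difference contributes a factor $|e^{i\nu D}-1|\le\sqrt{2|\nu|D}$. The operator with kernel $e^{i\nu at}$ has norm at most $\sqrt{2\pi/|\nu|}$ by Plancherel's theorem. Thus

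$$|J(\alpha,\beta)|\le\sqrt{4\pi D}\,\|\alpha\|_2\|\beta\|_2.\tag{6.2}$$

For one term $\alpha\beta$ of (6.1), let $\alpha^{(j)}$ be $\alpha$ restricted to $\{2^j\le\alpha<2^{j+1}\}$, and let $\beta^{(j)}$ be $\beta$ restricted to $\{2^j\beta\le2D^2\}$. Since $\alpha\beta\le2D^2$ at all points used in $J$,

$$J(\alpha,\beta)=\sum_{j\in\mathbb Z}J(\alpha^{(j)},\beta^{(j)}).$$

Moreover, $\sum_j4^{-j}\|\alpha^{(j)}\|_2^2=O(1)$ and $\sum_j4^j\|\beta^{(j)}\|_2^2=O(D^4)$. By (6.2) and the Cauchy–Schwarz inequality, $|J(\alpha,\beta)|=O(D^{5/2})$. Therefore $R+6=\Omega(D^{-1/2})=\Omega(\epsilon^{-1/4})$. □

Thus every instance with $p$ factors and a polynomial-time master function has linear models of size $\epsilon^{-o(1)}$ if and only if $p\le4$. We leave open whether a power of $\log(1/\epsilon)$ suffices for $p=4$.
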